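# LIKELIHOOD INFERENCE FOR A MONOTONE TREND UNDER SHORT AND LONG RANGE DEPENDENCE

Claude

*Autonomous unpublished manuscript*

Limit distributions are derived for the exact Gaussian maximum likelihood estimator of an increasing regression function, and for the likelihood ratio statistic for its value, at an interior point near which the function has a continuous positive derivative. The design is equidistant and the errors are stationary, with a sufficiently regular spectral density of order $|\omega|^{1-2H}$ at the origin, $0<H<1$. The role of the greatest convex minorant is taken over by an obstacle problem for the fractional Laplacian of order $3-2H$. The likelihood ratio statistic converges, without normalization, to a law that depends on $H$ only. The limit theory extends to non-Gaussian errors under a moment condition and convergence of the partial sums. For a class of linear processes it gives asymptotically exact confidence intervals when the covariance is unknown.

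**1. Introduction.** Let $y_i=m(t_i)+\varepsilon_i$, $i=1,\dots,n$, where $t_i=i/n$, the function $m$ is increasing (in the weak sense) on $[0,1]$, and the errors are stationary with covariance matrix $\Sigma_n$. For Gaussian errors, minus twice the log likelihood of a vector $v$ of function values is, up to a constant,

$$Q_n(v)=(y-v)^{\top}\Sigma_n^{-1}(y-v).\tag{1}$$

Fix $t_0\in(0,1)$ and put $i_0=\lfloor nt_0\rfloor$. Our subject is the maximum likelihood estimator

$$\hat m=\arg\min\{Q_n(v):v_1\le\dots\le v_n\},\tag{2}$$

together with the likelihood ratio statistic for the hypothesis $m(t_0)=\theta$,

$$\Lambda_n(\theta)=\min\{Q_n(v):v_1\le\dots\le v_n,\ v_{i_0}=\theta\}-Q_n(\hat m).\tag{3}$$

For independent data, $\hat m$ is the isotonic regression, that is, the slope of the greatest convex minorant $T$ of the partial sums. Its limit distribution is due to Brunk [9], following Prakasa Rao [16]. Banerjee and Wellner [7] discovered that likelihood ratios for monotone functions have a universal limit; see also [6]. This analogue of Wilks' theorem gives confidence intervals without an estimate of $m'(t_0)$.

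For dependent data, the theory has been developed with $\Sigma_n$ in (1) replaced by the identity. Anevski and Hössjer [2] gave a general scheme for convex minorants, and obtained the limit of the isotonic regression under both weak and long range dependence. Further classes of errors are treated in [12] and [19]. Bagchi, Banerjee and Stoev [5] studied the unweighted version of (3). Under weak dependence it has the limit of [7], multiplied by the long run variance. Under long range dependence with Hurst index $H$, it diverges like $n^{(2H-1)/(2-H)}$, with a constant that involves $m'(t_0)$. They recover a pivot from a ratio of two statistics, whose inversion gives an irregular set that is then enlarged to a conservative interval. We know of no earlier limit distribution for (2) or (3) with correlated errors.

We show that the Wilks phenomenon holds for every $H\in(0,1)$ if the true likelihood is used. Suppose that $m$ is continuously differentiable near $t_0$ with $m'(t_0)>0$. Suppose also that the errors are Gaussian, with a spectral density that behaves like $\kappa^2|\omega|^{1-2H}$ at the origin and satisfies Assumption A2 below. Stationary invertible ARMA and fractional ARIMA processes and fractional Gaussian noise are examples. With

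$$d_n=(\kappa/m'(t_0))^{1/(2-H)}\,n^{-(1-H)/(2-H)},\tag{4}$$

our main result reads

$$\frac{\hat m_{i_0}-m(t_0)}{m'(t_0)d_n}\xrightarrow{\mathcal L}Z_H,\qquad \Lambda_n(m(t_0))\xrightarrow{\mathcal L}\mathbb D_H.\tag{5}$$

Both limits have densities and depend on $H$ alone. Away from $t_0$ nothing but monotonicity is required of $m$.

The limits are described as follows. Let $x(s)=s^2/2+B_H(s)$, with $B_H$ a fractional Brownian motion, and let $\Gamma$ be the Fourier multiplier $|\omega|^{1-2H}$. Subject to a growth condition, there is exactly one pair $(u,G)$ with $u$ increasing and

$$u=x'-\Gamma G',\qquad G\ge0,\qquad G\,du=0,\tag{6}$$

and $Z_H=u(0)$. Since $u'=x''+(-d^2/ds^2)^{3/2-H}G$, this is an obstacle problem for a fractional Laplacian (cf. [17]), posed on the whole line and with rough data. For $H=1/2$ it gives $u=T(x)'$. For every other $H$, almost surely, it does not.

The proofs in [2] and [16] rest on the fact that a convex minorant can be computed locally. That property is lost in (2), where the influence of distant observations may decay only polynomially, and there is no max–min formula. We follow the general plan of Groeneboom, Jongbloed and Wellner [14, 15] for convex regression: prove tightness, pass to the limit in the optimality conditions, and show that these have only one solution. Both tightness and uniqueness are obtained from one local energy inequality, of the kind used for nonlocal equations in [13]. For tightness it is iterated from the global scale down to the scale $d_n$, an idea familiar from homogenization [4].

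Section 2 contains the uniqueness and convergence theorems, for a general limit of the partial sums. Section 3 treats the Gaussian limit and gives the applications, with known and with unknown covariance. Section 4 lists some open ends. The analytic estimates and the longer proofs are in the Appendices.

**2. Limit distributions.** We do not require $\Sigma_n$ to be the true covariance, and we let its memory parameter depend on $n$. Both freedoms are used in Section 3.2. Spectral densities are normalized so that white noise of unit variance has density 1.

ASSUMPTION A1 (Trend). The function $m:[0,1]\to\mathbb R$ is increasing, and continuously differentiable in a neighborhood of $t_0$, with $m'(t_0)>0$.

ASSUMPTION A2 (Likelihood). The matrix $\Sigma_n$ is the Toeplitz matrix of the spectral density

$$f_n(\omega)=|2\sin(\omega/2)|^{1-2H_n}f_*(\omega),$$

where $H_n\to H\in(0,1)$, and $H_n\ge1/2$ if $H=1/2$. The function $f_*$ is even, $2\pi$-periodic, positive and Lipschitz. It is $C^4$ on $(0,2\pi)$, with $|f_*^{(j)}(\omega)|\le C\omega^{-j}$ on $(0,\pi]$ for $j\le4$.

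Put $\kappa^2=f_*(0)$, define $d_n$ by (4) with $H_n$ in place of $H$, and let

$$\delta=1/(nd_n),\qquad N=1/d_n,\qquad\text{so that}\qquad m'(t_0)d_n=\kappa\delta^{1-H_n}.\tag{7}$$

With $S_i=\varepsilon_1+\dots+\varepsilon_i$, define $X_n(j\delta)=\kappa^{-1}\delta^{H_n}(S_{i_0+j}-S_{i_0})$, and keep $X_n$ constant outside the range of the data. Lattice functions are interpolated linearly, and $C(\mathbb R)$ has the topology of uniform convergence on compacta.

ASSUMPTION A3 (Errors). For each $n$ the errors are stationary with mean zero. For every $q<\infty$ there is a $C_q$ such that

$$\Big\|\sum_{i=1}^np_i\varepsilon_i\Big\|_{L^q}\le C_q(p^{\top}\Sigma_np)^{1/2}\qquad\text{for all } n \text{ and } p\in\mathbb R^n.\tag{8}$$

The finite-dimensional distributions of $X_n$ converge to those of a process $X$.

2.1. *The limit problem.* Let $\alpha=3-2H\in(1,3)$. For $\zeta\in C_c^\infty(\mathbb R)$ we have $|\Gamma\zeta'(s)|\le C(1+|s|)^{-\alpha}$, by Lemma A.1, so the integrals below converge.

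DEFINITION 1. Let $x$ be continuous, with $x(s)=s^2/2+o(s^2)$ as $|s|\to\infty$. Consider an increasing right continuous $u$ and a continuous $G$ such that

$$G(s)=O(|s|^3),\qquad\int_{-R}^R|G|=O(R^\beta)\quad\text{for some }\beta<\alpha,\tag{9}$$

as $|s|,R\to\infty$, and

$$\int u\zeta=-\int x\zeta'+\int G\,\Gamma\zeta'\qquad\text{for all }\zeta\in C_c^\infty(\mathbb R).\tag{10}$$

We call $(u,G)$ a *solution* for $x$ if $G\ge0$, with equality on the support of $du$. We call $(u,G,\lambda)$, with $\lambda\in\mathbb R$, a solution *pinned at* $\vartheta$ if $u(0-)\le\vartheta\le u(0)$ and

- $G\ge0$ on $(-\infty,0]$, with equality on the support of $d(u\wedge\vartheta)$;
- $G\ge\lambda$ on $[0,\infty)$, with equality on the support of $d(u\vee\vartheta)$.

THEOREM 1. *Each $x$ as in Definition 1 has at most one solution, and at most one solution pinned at any given $\vartheta$.*

The proof is in Appendix B. When the solutions exist we denote them by $(u,G)$ and $(u^\vartheta,G^\vartheta,\lambda(\vartheta))$, and put

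$$\Lambda(\vartheta)=-2\int_{u(0)}^{\vartheta}\lambda(t)\,dt.$$

THEOREM 2. *Suppose Assumptions* A1–A3 *hold, and let $x(s)=s^2/2+X(s)$. Almost surely, $x$ has a solution and a solution pinned at every $\vartheta$, and $u$ is continuous at $0$. The process $(u(s)-s,G(s))$ is stationary. With $\tilde\Lambda_n(\vartheta)=\Lambda_n(m(t_0)+m'(t_0)d_n\vartheta)$,*

$$\Big(X_n,\ \frac{\hat m_{i_0}-m(t_0)}{m'(t_0)d_n},\ \tilde\Lambda_n\Big)\xrightarrow{\mathcal L}(X,u(0),\Lambda)$$

*in $C(\mathbb R)\times\mathbb R\times C(\mathbb R)$, as $n\to\infty$.*

2.2. *Rescaling.* Place observation $i$ at the point $(i-i_0)\delta$. Let $J\subset\delta\mathbb Z$ be the set of these points, and $J'$ the same set without its right end point. On $\delta\mathbb Z$ we write $\int F=\delta\sum F$ and $\langle F_1,F_2\rangle=\int F_1F_2$. The forward and backward difference quotients are $\nabla$ and $\bar\nabla$. In formulas on the lattice, $H$ and $\alpha$ stand for $H_n$ and $3-2H_n$.

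Let $z$, $m_n$ and $e$ be the functions on $J$ obtained by dividing $y_i-m(t_0)$, $m(t_i)-m(t_0)$ and $\varepsilon_i$ by $m'(t_0)d_n$. Then $z=m_n+e$ and $e=\bar\nabla X_n$. Define $x_n$ by $\bar\nabla x_n=z$ and $x_n(0)=0$, and put $b=\nabla m_n$ on $J'$. By Assumption A1, $m_n(s)\to s$ locally uniformly, and there is a $c_0>0$ such that for large $n$

$$b\ge0,\qquad\int_{J'}b\le CN,\qquad\tfrac12\le b\le2\ \text{ on }[-2c_0N,2c_0N]\cap\delta\mathbb Z\subset J'.\tag{11}$$

On the lattice, $\Gamma$ and $L=-\nabla\Gamma\bar\nabla$ denote the convolution operators with symbols

$$\sigma(\omega)=\Big|\frac{2\sin(\delta\omega/2)}{\delta}\Big|^{\alpha-2}\frac{f_*(\delta\omega)}{\kappa^2},\qquad a(\omega)=\Big|\frac{2\sin(\delta\omega/2)}{\delta}\Big|^{\alpha}\frac{f_*(\delta\omega)}{\kappa^2}.\tag{12}$$

The energy is $\mathcal E(F)=\langle F,LF\rangle=\langle\bar\nabla F,\Gamma\bar\nabla F\rangle$. The restriction of $\Gamma$ to $J$ is the matrix $\Gamma_J=\kappa^{-2}\delta^{2H-1}\Sigma_n$. Hence, by (7), $Q_n$ becomes $\|z-v\|_*^2$ in the new units, where $\|v\|_*^2=\langle v,\Gamma_J^{-1}v\rangle$.

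NOTE 1. No factor appears in front of $\|z-v\|_*^2$. This is why $\Lambda_n$ needs no normalization. The unweighted sum of squares acquires the factor $\kappa^2\delta^{1-2H}$, which depends on $m'(t_0)$ unless $H=1/2$.

Given $v$ on $J$, let $G$ be the lattice function that vanishes to the left of $J$ and has $\bar\nabla G=\Gamma_J^{-1}(z-v)$ on $J$ and $\bar\nabla G=0$ elsewhere. Put $\lambda=G(+\infty)$. For any $p$ on $J$,

$$v=z-\Gamma\bar\nabla G\ \text{ on }J,\qquad\|z-v-p\|_*^2=\|z-v\|_*^2-2\langle\bar\nabla G,p\rangle+\|p\|_*^2.\tag{13}$$

Let $(u_n,G_n)$ be the pair $(v,G)$ belonging to $\hat m$, and let $(u_n^\vartheta,G_n^\vartheta,\lambda_n(\vartheta))$ belong to the increasing minimizer with $v(0)=\vartheta$. Taking for $p$ small multiples of indicators of half-lines gives the lattice version of Definition 1:

- $G_n\ge0$, and $G_n$ vanishes off $J'$ and wherever $\mu:=\nabla u_n$ is positive;
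- $G_n^\vartheta(s)\ge0$ for $s<0$ and $G_n^\vartheta(s)\ge\lambda_n(\vartheta)$ for $s\ge0$, with equality wherever $\nabla u_n^\vartheta(s)>0$.

The function $\tilde\Lambda_n$ is convex. Using (13) with $v=u_n$ and $p=u_n^\vartheta-u_n$, and then with $v=u_n^\vartheta$ and $p$ constant, we get

$$\tilde\Lambda_n(\vartheta)\ge\|u_n^\vartheta-u_n\|_*^2,\qquad\tilde\Lambda_n(\vartheta)=-2\int_{u_n(0)}^\vartheta\lambda_n(t)\,dt.\tag{14}$$

The function $G_n$ is too rough to have bounded local energy, so we split off its rough part. Let $\mathcal H$ be the space of lattice functions vanishing off $J'$, with the Hilbert norm $\mathcal E^{1/2}$. Define $W_n\in\mathcal H$ by $LW_n=-\nabla e$ on $J'$. By (13),

$$L(G_n-W_n)=\mu-b\qquad\text{on }J'.\tag{15}$$

With $H$ and $\alpha$ at their limiting values, put $\beta_0=2-H$ if $H\ge1/2$ and $\beta_0=5/2-H$ if $H<1/2$. Then $\beta_0<\alpha$. Fix $\eta\in(0,1)$, $\beta$ and $\gamma$ with

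$$\beta_0+\eta<\beta<\alpha,\qquad\gamma=1-H+\eta.$$

In particular $1+\gamma<\beta$.

DEFINITION 2. A deterministic sequence of data, or a subsequence, is *regular* if $x_n$ converges locally uniformly to some $x$ as in Definition 1, $W_n-W_n(0)$ converges locally uniformly to some $W$, and there are $K<\infty$ and $V_n\in\mathcal H$ with

$$|W_n(s)-W_n(0)|\le K(1+|s|)^\gamma,\tag{16}$$

$$\mathcal E(V_n)\le KN,\qquad|W_n(s)-V_n(s)|\le KN^\eta\min(1,\Delta(s))^{1-H}.\tag{17}$$

Here $\Delta(s)$ is the distance from $s$ to $\delta\mathbb Z\setminus J'$.

PROPOSITION 1. *Suppose Assumptions* A1 *and* A2 *hold and the data are regular. Then $x$ has a solution and a solution pinned at every $\vartheta$. Moreover, $u_n\to u$ and $u_n^\vartheta\to u^\vartheta$ at continuity points, $\tilde\Lambda_n\to\Lambda$ locally uniformly, and $G-W$ is locally Hölder continuous of order $1-H$.*

This is proved in Appendix B.

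PROOF OF THEOREM 2. By Lemma C.1 and Skorokhod's representation theorem, every subsequence has a further subsequence along which versions of the data are almost surely regular. Proposition 1 then gives the existence of the solutions. The conditions in Definition 1 describe Borel sets, so by Theorem 1 and the Lusin–Souslin theorem the solutions are Borel functions of $x$. Their joint law with $X$ therefore does not depend on the subsequence.

If $(u,G)$ is the solution for $s^2/2+X(s)$, then $(u(\cdot+t)-t,G(\cdot+t))$ is the solution for $s^2/2+X(s+t)-X(t)$. Since $X$ has stationary increments, the asserted stationarity follows. An increasing function has countably many jumps, so the probability of a jump at a fixed point is zero. Proposition 1 now gives the convergence. □

**3. Regression with Gaussian limits.** Let $B_H$ be the two-sided fractional Brownian motion with

$$\operatorname{Var}B_H(s)=\frac1{2\pi}\int_{\mathbb R}|e^{i\omega s}-1|^2|\omega|^{-1-2H}\,d\omega.$$

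For $x(s)=s^2/2+B_H(s)$, define $Z_H=u(0)$ and $\mathbb D_H=\Lambda(0)$. These exist by Theorem 2, applied to the *reference model* in which $m(t)=t$, $H_n=H$, $f_*=1$ and the errors are Gaussian with covariance $\Sigma_n$.

THEOREM 3. *Let $0<H<1$.*

(i) *$Z_H$ is symmetric, and both $Z_H$ and $\mathbb D_H$ have densities.*

(ii) *$P(\mathbb D_H>c)\le P(\chi_1^2>c)$ for all $c>0$.*

(iii) *The functions $u$ and $T(x)'$ coincide with probability one if $H=1/2$, and with probability zero otherwise.*

PROOF. We work in the reference model.

(i) Reflection of $x$ takes $u(s)$ to $-u(-s)$ at continuity points, which gives the symmetry. The process $W_n$ is centered Gaussian, and for lattice points $s,s'$,

$$\operatorname{Var}(W_n(s)-W_n(s'))=\sup_{g\in\mathcal H}\{2(g(s)-g(s'))-\mathcal E(g)\}.$$

This converges to $(2\pi)^{-1}\int|e^{i\omega s}-e^{i\omega s'}|^2|\omega|^{-\alpha}d\omega$. The upper bound follows from the Cauchy–Schwarz inequality in the Fourier variable. For the lower bound use $g\in C_c^\infty$, whose transforms are dense in $L^2(|\omega|^\alpha d\omega)$. Thus $W$ has the law of $B_{1-H}$.

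If $G(0)=0$, Proposition 1 gives $W(s)\ge-C|s|^{1-H}$ near $0$. This has probability zero, by the law of the iterated logarithm for fractional Brownian motion [3]. By stationarity, the open set $\{G>0\}$ almost surely has full Lebesgue measure, and $u$ takes only countably many values on it. For a Lebesgue null set $\mathcal N$, therefore,

$$P(Z_H\in\mathcal N)=E\,\big|\{s\in[0,1]:u(s)-s\in\mathcal N\}\big|=0.$$

For $\mathbb D_H$ we use the fibering method of [11]. As a function of $z$, $\tilde\Lambda_n(0)$ is the difference of the squared $\|\cdot\|_*$-distances to two closed convex sets. When $z$ is increased by $p$, it therefore changes by $2\langle u_n-u_n^0,\Gamma_J^{-1}p\rangle$, up to an error of at most $\|p\|_*^2$.

Take $p=t\Gamma\bar\nabla g$ with $g\in C_c^\infty$. This adds $tg$ to $W_n$, so it preserves regularity (add $tg$ also to $V_n$). It adds $t\Gamma g$ to $x$, up to an irrelevant constant. By Proposition 1, $\Lambda(0)$ is differentiable along the whole line $x+t\Gamma g$, with derivative $2\int(u-u^0)g'$ evaluated at the current point.

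For a differentiable function of $t$, the set where the value lies in $\mathcal N$ and the derivative is nonzero is a null set. Also $\Gamma g(s)-\Gamma g(0)=E[B_H(s)\int g'\,dB_H]$ is a Cameron–Martin direction. Fubini's theorem and the equivalence of the shifted laws give

$$P\Big(\mathbb D_H\in\mathcal N,\ \int(u-u^0)g'\ne0\Big)=0.$$

If the integral vanishes for all $g$ in a countable dense family, then $u-u^0$ is constant. Using (10) with $R^{-1}\zeta(\cdot/R)$ and letting $R\to\infty$ shows, by (9), that the constant is zero. Then $u(0-)\le0\le u(0)$, which has probability zero. Hence $P(\mathbb D_H\in\mathcal N)=0$.

(ii) The vector $z-m_n$ is standard Gaussian for the norm $\|\cdot\|_*$. By (14), the gradient $2(u_n-u_n^0)$ of $\tilde\Lambda_n(0)$ has norm at most $2\tilde\Lambda_n(0)^{1/2}$. So $\tilde\Lambda_n(0)^{1/2}$ is 1-Lipschitz in $z$, and it vanishes when $u_n(0)=0$. As $u_n(0)$ is continuous in $z$, each point of $\{\tilde\Lambda_n(0)>c,\ u_n(0)>0\}$ is at distance more than $\sqrt c$ from $\{u_n(0)\le0\}$.

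The probability of the latter set tends to $1/2$, by (i). The Gaussian isoperimetric inequality [8] says that the $r$-neighborhood of a set of measure $\Phi(t)$ has measure at least $\Phi(t+r)$. Hence the former set has probability at most $1-\Phi(\sqrt c)+o(1)$. The same holds with the signs reversed, and (ii) follows.

(iii) If $H=1/2$, then $u=(x-G)'$. Thus $x-G$ is a convex minorant of $x$ that is affine between contact points, and the contact points are unbounded in both directions. So it equals $T(x)$.

Let $H\ne1/2$, and suppose $A=\{x:u=T(x)'\}$ has positive probability. Since $G(0)>0$ almost surely, there is a nonzero $g\ge0$ in $C_c^\infty$ such that $A_g=A\cap\{G>0\text{ on }\operatorname{supp}g\}$ has positive probability. For $x\in A_g$ and $t>0$, the solution for $x+t\Gamma g$ is $(u,G+tg)$. Cameron–Martin shifts are continuous in total variation, so there are $x\in A_g$ and $t>0$ with $x+t\Gamma g\in A$.

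Then $T(x+t\Gamma g)=T(x)+c$ for a constant $c$. It follows that $t\Gamma g\ge c$ at the contact points of $x$, and $t\Gamma g\le c$ at those of $x+t\Gamma g$. Both sets of points are unbounded above. This is impossible, since $\Gamma g(s)\sim c's^{2H-2}$ as $s\to\infty$, with $c'\ne0$. □

3.1. *Known covariance.* By a *linear process* we mean $\varepsilon_i=\sum_jc_j\xi_{i-j}$, where $\sum c_j^2<\infty$ and the $\xi_j$ are i.i.d. and centered, with all moments finite. We write its spectral density as

$$f(\omega)=|2\sin(\omega/2)|^{1-2H}f^\circ(\omega).\tag{18}$$

COROLLARY 1. *Suppose Assumptions* A1 *and* A2 *hold with $H_n=H$, and that one of the following conditions holds:*

(i) *the errors are Gaussian with covariance $\Sigma_n$;*

(ii) *the errors form a linear process, with $f^\circ$ in (18) bounded and $f^\circ(\omega)\to\kappa^2$ as $\omega\to0$.*

*Then (5) holds.*

PROOF. Case (i) is a special case of (ii). In case (ii), (8) follows from the Marcinkiewicz–Zygmund inequality and $f\le Cf_n$. The covariances of $X_n$ converge to those of $B_H$, and the finite-dimensional limits are Gaussian by the central limit theorem for linear processes [10]. Apply Theorem 2. □

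NOTE 2. For weakly dependent errors, $H=1/2$, the limits are those of the independent case: $Z_{1/2}$ is a multiple of Chernoff's variable, and $\mathbb D_{1/2}$ has the law found in [7].

NOTE 3. Theorem 2 also covers non-Gaussian limits. Let $\varepsilon_i$ be the Hermite polynomial of degree $r$ of a fractional Gaussian noise with index $H'$, and suppose $H_n=H=1-r(1-H')>1/2$. The spectral density is an $r$-fold convolution, bounded by $C|\omega|^{1-2H}$, so (8) follows from hypercontractivity. The limit $X$ is a Hermite process [18].

3.2. *Unknown covariance.* By Corollary 1(ii), the likelihood has to be correct only at frequency zero. It is therefore enough to estimate $H$ and $\kappa$, and we use Haar wavelet variances for this (cf. [1]).

Cut the data into consecutive blocks of length $l$, and let $v_l$ be the average squared difference between adjacent block sums. With $l=\lfloor n^{1/4}\rfloor$ and $c(H)=\operatorname{Var}(B_H(2)-2B_H(1))$, put

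$$\hat H=\tfrac12\log_2(v_{2l}/v_l),\qquad\hat\kappa^2=v_l/(c(\hat H)l^{2\hat H}),$$

with an arbitrary convention if $\hat H\notin(0,1)$. Following Le Cam's discretization device, let $\tilde H$ be the point of $(0,1)\cap(\frac12+(\log n)^{-2}\mathbb Z)$ nearest to $\hat H$. Let $\hat\Lambda_n$ be (3) computed from the spectral density $\hat\kappa^2|2\sin(\omega/2)|^{1-2\tilde H}$, and let $q_p(H)$ be the $p$-quantile of $\mathbb D_H$.

THEOREM 4. *Suppose Assumption* A1 *holds and the errors form a linear process. Assume that $f^\circ$ in (18) is bounded and $f^\circ(\omega)=\kappa^2+O(|\omega|^r)$, where $H\in(0,1)$, $\kappa>0$ and $r>0$ are unknown. Then, for $0<p<1$, the interval*

$$\{\theta:\hat\Lambda_n(\theta)\le q_p(\tilde H)\}$$

*contains $m(t_0)$ with probability tending to $p$, and its length is $O_P(n^{-(1-H)/(2-H)})$. With the $p$-quantile of $\chi_1^2$ in place of $q_p(\tilde H)$, the limiting coverage is at least $p$.*

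PROOF. We may assume $r\le H$. A difference of adjacent block sums of the errors has variance

$$\frac1{2\pi}\int_{-\pi}^\pi\frac{|1-e^{il\omega}|^4}{|1-e^{i\omega}|^2}f(\omega)\,d\omega=\kappa^2c(H)l^{2H}(1+O(l^{-r})).$$

The sequence of these differences has spectral density at most $Cl^{2H}\omega^4\sum_j|\omega+2\pi j|^{-1-2H}\le C'l^{2H}$. Their average square is a quadratic form in the $\xi_j$, and so has variance $O(l^{4H}\,l/n)$. The trend is monotone and bounded, so it changes $v_l^{1/2}$ by $O((l^3/n)^{1/2})$. Hence $\hat H-H=O_P(n^{-c})$ for some $c>0$, and $\hat\kappa\to\kappa$ in probability.

With probability tending to one, $\tilde H$ is thus one of the at most two grid points $H_n$ adjacent to $H$, and it equals $1/2$ if $H=1/2$. We check (8) for such a deterministic sequence $H_n$, with $f_*=\kappa^2$. We have $f\le Cf_n$ for $|\omega|\ge n^{-1/(1-H)}$. For a unit vector in $\mathbb R^n$, the remaining frequencies contribute $O(1/n)$ to the variance. On the other hand $\Sigma_n\ge c/n$, since $f_n\ge c/n$ for $|\omega|\ge1/n$, and these frequencies carry at least half of the vector's Fourier mass. So (8) holds.

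The scalings that belong to the two sequences $H_n$ are asymptotically equivalent to those for $H$. The two processes $X_n$ therefore converge jointly to the same $B_H$, and Theorem 2 gives $\hat\Lambda_n(m(t_0))\xrightarrow{\mathcal L}\mathbb D_H$.

Next, let $H_j\to H$ as in Assumption A2. Choose $n_j\uparrow\infty$ such that, in the reference model with index $H_j$, the law of $\tilde\Lambda_{n_j}(0)$ is within Lévy distance $1/j$ of that of $\mathbb D_{H_j}$. Theorem 2 applies to the resulting triangular array and shows that $\mathbb D_{H_j}\xrightarrow{\mathcal L}\mathbb D_H$. The statements on coverage now follow from Theorem 3(i) and (ii).

Finally, (14) and Lemma A.1(iii) give $\tilde\Lambda_n(\vartheta)\ge c(\vartheta-u_n(1))^2$ for $\vartheta>u_n(1)$, and likewise for $\vartheta<u_n(-1)$. Since $u_n(\pm1)=O_P(1)$, this bounds the length. □

**4. Concluding remarks.** Two features of the scheme in [2] have been left out: slowly varying factors in the covariance, and points at which $m'$ vanishes or is infinite. We have also not tried to minimize the number of moments in (8).

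The quantiles of $\mathbb D_H$ can be approximated by simulating the reference model, where (2) and (3) are quadratic programs. We have no explicit formula for them. Theorem 3(iii) shows that the maximum likelihood estimator and the isotonic regression have different limit functionals when $H\ne1/2$, but it does not compare their pointwise risks.

## APPENDIX A: BOUNDS ON THE OPERATORS

In this appendix $0\le\delta\le1$, $\alpha$ ranges over a compact subset of $(1,3)$, and the constants implicit in $\lesssim$ are uniform in both. The case $\delta=0$ means the real line, with $\nabla=d/ds$, $\sigma=|\omega|^{\alpha-2}$ and $a=|\omega|^\alpha$. Functions $F$ are then assumed smooth.

By Assumption A2, for $0<|\omega|\le\pi/\delta$ and $j\le4$,

$$\sigma\asymp|\omega|^{\alpha-2},\qquad a\asymp|\omega|^\alpha,\qquad|\sigma^{(j)}|\lesssim|\omega|^{\alpha-2-j},\qquad|a^{(j)}|\lesssim|\omega|^{\alpha-j}.$$

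Fix a smooth $\varphi$ with $1_{[-1,1]}\le\varphi\le1_{[-2,2]}$, and write $\varphi(s)=\int_{\mathbb R}\Psi(\xi)e^{i\xi s}d\xi$, where $\Psi$ decreases rapidly. For $\rho\ge1$ put

$$\varphi_\rho=\varphi(\cdot/\rho),\qquad[F]_\rho=\int|F(s)|(1+|s|/\rho)^{-\alpha}.$$

Passing from $F$ to $F(\rho\,\cdot)$ replaces $\delta$ by $\delta/\rho$ in (12) and multiplies the energy by $\rho^{\alpha-1}$. It is therefore enough to prove estimates involving $\rho$ for $\rho=1$.

LEMMA A.1. (i) *For $|s|\ge1$, the convolution kernels of $L$ and $\nabla\Gamma$ are $O(|s|^{-1-\alpha})$ and $O(|s|^{-\alpha})$. For fixed $\zeta\in C_c^\infty$ we have $|\nabla\Gamma\zeta(s)|\lesssim(1+|s|)^{-\alpha}$. As $n\to\infty$, $\mathcal E(\zeta)$ converges to its continuous counterpart, and so do $\Gamma\zeta$ and $\nabla\Gamma\zeta$, locally uniformly. Also $\mathcal E(\varphi_\rho)\lesssim\rho^{1-\alpha}$.*

(ii) *If $F$ has compact support, then*

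$$|F(s)-F(s')|\lesssim\mathcal E(F)^{1/2}|s-s'|^{1-H},\qquad\mathcal E(\varphi_\rho F)\lesssim\mathcal E(F)+\rho^{-\alpha}\int F^2.$$

(iii) *If $I\subset J$ is a lattice interval with $\int1_I=h$, then*

$$\langle1_I,\Gamma1_I\rangle\lesssim h^{2H},\qquad|\langle1_I,v\rangle|\lesssim h^H\|v\|_*,\qquad\|1_I\|_*\lesssim h^{1-H}.$$

PROOF. (i) Split the symbol by means of $\varphi(|s|\omega)$. The part near the origin is bounded by its integral. In the other part, integrate by parts four times. There are no boundary terms, by periodicity, and $4>1+\alpha$. This gives the kernel bounds, which for $\delta=0$ also follow from homogeneity.

On $|\omega|\le\pi/\delta$ the lattice transform of $\zeta$ decreases faster than any power, uniformly in $\delta$, and it converges to the ordinary transform. The remaining claims follow from this, dominated convergence and the kernel bounds.

(ii) The first bound follows from the Cauchy–Schwarz inequality and $\int\min(1,h^2\omega^2)|\omega|^{-\alpha}d\omega\lesssim h^{\alpha-1}=h^{2-2H}$. The second follows from $a(\omega+\xi)\lesssim a(\omega)+|\xi|^\alpha$ and Minkowski's inequality in $\xi$.

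(iii) Use $|\hat1_I(\omega)|\lesssim\min(h,1/|\omega|)$, the Cauchy–Schwarz inequality, and

$$\|v\|_*^2=\sup_{\operatorname{supp}p\subset J}\{2\langle p,v\rangle-\langle p,\Gamma p\rangle\}\le\frac1{2\pi}\int_{|\omega|\le\pi/\delta}\frac{|\hat v|^2}{\sigma}.\qquad\square$$

The next lemma is the local energy inequality. Its proof uses the double commutator of the IMS localization formula and needs no maximum principle.

LEMMA A.2. *For every $\tau>0$ there is a $C_\tau$ such that, if $\rho\ge1$ and $[F]_\rho<\infty$,*

$$\mathcal E(\varphi_\rho F)\le\langle\varphi_\rho^2F,LF\rangle+\tau\,\mathcal E(\varphi_{4\rho}F)+C_\tau\rho^{-1-\alpha}[F]_\rho^2.$$

PROOF. Let $\rho=1$ and $F_0=\varphi_4F$. By Lemma A.1(i), $|L(F-F_0)|\lesssim[F]_1$ on $[-2,2]$. So $\langle\varphi^2F,LF\rangle$ and $\langle\varphi^2F_0,LF_0\rangle$ differ by $O([F]_1^2)$. Further,

$$2\mathcal E(\varphi F)-2\langle\varphi^2F_0,LF_0\rangle=\langle F_0,BF_0\rangle,\qquad B=2\varphi L\varphi-\varphi^2L-L\varphi^2.$$

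We have $B=\iint\Psi(\xi)\Psi(\xi')e^{i(\xi+\xi')s}B_{\xi,\xi'}\,d\xi\,d\xi'$, where $B_{\xi,\xi'}$ has the symbol

$$a(\omega+\xi)+a(\omega+\xi')-a(\omega)-a(\omega+\xi+\xi').$$

Let $r=1+|\xi|+|\xi'|$ and $|\omega|\le\pi/\delta$. If $|\omega|\le2r$, each term is $O(r^3)$. Otherwise the second difference is $O(|\xi\xi'||\omega|^{\alpha-2})$, by the bound on $a''$. Since $(\alpha-2)_+\le(\alpha-1)/2$, the symbol is $O(r^3(1+|\omega|)^{(\alpha-1)/2})$ in both cases. Consequently, for any $R\ge1$,

$$|\langle F_0,BF_0\rangle|\lesssim\int_{|\omega|\le\pi/\delta}(1+|\omega|)^{\alpha-1}|\hat F_0|^2\lesssim R^{-1}\mathcal E(F_0)+R^\alpha\sup|\hat F_0|^2.$$

As $\sup|\hat F_0|\lesssim[F]_1$, a large $R$ gives the result. □

## APPENDIX B: PROOFS OF RESULTS IN SECTION 2

PROOF OF THEOREM 1. Insert $R^{-2}\zeta(\cdot/R)$ in (10). The last term is $O(R^{\beta-1-\alpha})$, so $u(R\,\cdot)/R$ tends to the identity in the sense of distributions. By monotonicity,

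$$u(s)=s+o(|s|)\qquad\text{as }|s|\to\infty,\tag{19}$$

for every solution, pinned or not.

Consider two solutions pinned at $\vartheta$, with a common exponent $\beta\in(1,\alpha)$ in (9). Put $D=G_1-G_2$, $\ell=\lambda_1-\lambda_2$, $\nu=du_1-du_2$ and

$$M(R)=\sup_{\rho\ge R}\rho^{-\beta}\Big(\rho|\ell|+\int_{-\rho}^\rho|D|\Big)<\infty,\qquad R\ge1.$$

Then $LD=\nu$ by (10), and summation over dyadic shells gives $[D]_\rho\lesssim\rho^\beta M(\rho)$.

Write $\nu=\nu^-+\nu^+$, where the two terms come from $u_i\wedge\vartheta$ and $u_i\vee\vartheta$. By Definition 1, the measures $D\nu^-$ and $(D-\ell)\nu^+$ are nonpositive. The function $(\varphi_\rho^2)'1_{(0,\infty)}$ is smooth, so (10) applies to it, and we obtain

$$\int\varphi_\rho^2D\,d\nu\le\ell\int\varphi_\rho^2\,d\nu^+=-\ell\int_0^\infty(\varphi_\rho^2)'(u_1-u_2)\lesssim|\ell|\rho^{-\alpha}[D]_\rho\lesssim\rho^{2\beta-1-\alpha}M(\rho)^2.\tag{20}$$

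Let $D_\epsilon$ and $\nu_\epsilon=LD_\epsilon$ be mollifications at scale $\epsilon\le1$. For fixed $\epsilon$, (9) gives $\mathcal E(\varphi_\rho D_\epsilon)=O(\rho^7)$. We may therefore iterate Lemma A.2 with $\tau=4^{-8}$, and get

$$\mathcal E(\varphi_\rho D_\epsilon)\le\sum_{j\ge0}\tau^j\int\varphi_{4^j\rho}^2D_\epsilon\nu_\epsilon+C\rho^{2\beta-1-\alpha}M(\rho)^2.$$

By (9) and (19), the $j$th integral is $O((4^j\rho)^4)$, uniformly in $\epsilon$. As $\epsilon\to0$ it converges to the left side of (20) at scale $4^j\rho$. Dominated convergence and Lemma A.1(ii) yield

$$|D(s)-D(s')|\lesssim\rho^{\beta-1}M(\rho)\big(|s-s'|/\rho\big)^{1-H},\qquad s,s'\in[-\rho,\rho].\tag{21}$$

Fix a small $h>0$. For large $\rho$, (19) shows that both $u_1$ and $u_2$ have a point of increase in every open subinterval of $[-\rho,\rho]$ of length $h\rho$. To the left of $0$ we have $D\le0$ at the points of increase of $u_1$ and $D\ge0$ at those of $u_2$. So $D$ has a zero in each such interval to the left of $0$. In the same way $D-\ell$ has a zero in each such interval to the right of $0$. By (21),

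$$|\ell|+\sup_{[-\rho,\rho]}|D|\lesssim h^{1-H}\rho^{\beta-1}M(\rho).$$

With $h$ small enough, this gives $M(R)\le M(R)/2$ for large $R$. Hence $D=0$ and $\ell=0$, and $u_1=u_2$ by (10).

For solutions that are not pinned, $D\nu\le0$, and the same proof applies with $\ell=0$. □

PROOF OF PROPOSITION 1. Throughout, $n$ is large. Constants may depend on $K$ and $m$, but not on $n$ or $\rho$. Put $w=G_n-W_n\in\mathcal H$. Since $W_n$ vanishes off $J'$, (16) gives $\max|W_n|\lesssim N^\gamma$.

*Step 1* (Global energy). Let

$$\psi=2KN^\eta\sum_hh^{1-H}\min(1,\Delta/h),$$

where the sum is over $h=2^j\delta\le1$, $j\ge0$. Then $\psi\in\mathcal H$, $\psi\ge|W_n-V_n|$ by (17), and $\psi\lesssim N^\eta$. The difference quotient of $\min(1,\Delta/h)$ is $h^{-1}(1_I-1_{I'})$, for two intervals of length $h$. So Lemma A.1(iii) gives $\mathcal E(\psi)^{1/2}\lesssim N^\eta\log N$.

We have $\langle G_n,\mu\rangle=0$ and $G_n,\mu,b\ge0$. Hence (15) implies

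$$\begin{aligned}\mathcal E(w)&=\langle G_n-W_n,\mu-b\rangle\le-\langle V_n,Lw\rangle+\langle\psi,\mu+b\rangle\\&=\langle\psi-V_n,Lw\rangle+2\langle\psi,b\rangle.\end{aligned}$$

The Cauchy–Schwarz inequality, (11) and (17) now give

$$\mathcal E(w)\lesssim N^{1+\eta}.\tag{22}$$

*Step 2* (Global size). We claim that

$$\int G_n\lesssim N^{\beta_0+\eta}=o(N^\beta).\tag{23}$$

If the limiting $H$ is below $1/2$, this follows from (22), since $\max|w|\lesssim\mathcal E(w)^{1/2}N^{1-H}$ by Lemma A.1(ii).

Otherwise $\alpha\le2$, and we use a maximum principle. Let $L^0$ be $L$ with the factor $f_*/\kappa^2$ removed from its symbol. The binomial series gives $(1-\cos\omega)^{\alpha/2}=1-\sum_{j\ge1}p_j\cos^j\omega$, with $p_j\ge0$, $p_1>0$ and $\sum p_j=1$. So $-L^0$ generates a random walk that can jump to nearest neighbors.

Let $\tilde w$ have the transform $\hat w(\omega)f_*(\delta\omega)/\kappa^2$. Then $L^0\tilde w=Lw$, and $\tilde w$ vanishes at infinity. As $f_*$ is Lipschitz, (7) and (22) give

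$$\max|\tilde w-w|\lesssim\delta\int_{|\omega|\le\pi/\delta}|\omega||\hat w|\lesssim\delta^{1-H}\mathcal E(w)^{1/2}\to0.$$

Suppose $\max\tilde w>\max|W_n|+1$. At the rightmost maximizer $s$ we have $L^0\tilde w(s)>0$. But $G_n(s)=w(s)+W_n(s)>0$, so $s\in J'$, $\mu(s)=0$ and $Lw(s)=-b(s)\le0$. This is a contradiction. Hence $G_n\le2\max|W_n|+2\lesssim N^\gamma$, and (23) follows.

*Step 3* (Descent to the local scale). Put $\bar w=w+W_n(0)$ and

$$S(\rho)=\mathcal E(\varphi_\rho\bar w)+\int_{-\rho}^\rho G_n.$$

For $1\le\rho\le c_0N$, let $k_\rho=K(1+2\rho)^\gamma$ and $F=\bar w-k_\rho$. On $[-2\rho,2\rho]$ we have $LF=\mu-b$, and $G_n-2k_\rho\le F\le G_n$ by (16). Since $G_n\mu=0$, (11) gives

$$\langle\varphi_\rho^2F,LF\rangle\le-\langle\varphi_\rho^2(G_n-2k_\rho),b\rangle\le-\frac12\int_{-\rho}^\rho G_n+C\rho^{1+\gamma}.$$

Also $[F]_\rho\le[G_n]_\rho+C\rho^{1+\gamma}$, and the energies of $k_\rho\varphi_\rho$ and $k_\rho\varphi_{4\rho}$ are $O(\rho^{1+2\gamma-\alpha})=O(\rho^{1+\gamma})$. Lemma A.2 with $\tau=4^{-5}$ therefore gives

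$$S(\rho)\le4^{-4}S(4\rho)+C\big(\rho^{1+\gamma}+\rho^{-1-\alpha}[G_n]_\rho^2\big).\tag{24}$$

Let $\rho_j=4^{-j}c_0N$. We show by induction that $S(\rho_j)\le\rho_j^\beta$ as long as $\rho_j$ exceeds a constant $R_0$.

For $j=0$, Lemma A.1(ii) gives $\int w^2\lesssim N^\alpha\mathcal E(w)$, and then

$$\mathcal E(\varphi_{\rho_0}\bar w)\lesssim\mathcal E(w)+N^{1+2\gamma-\alpha}=o(N^\beta).$$

Together with (23), this starts the induction.

Suppose the claim holds for all indices below $j$. Summing over shells, using $\beta<\alpha$, and using (23) beyond $\rho_0$, we get $[G_n]_{\rho_j}\lesssim\rho_j^\beta$. By (24),

$$S(\rho_j)\le\tfrac14\rho_j^\beta+C\big(\rho_j^{1+\gamma}+\rho_j^{2\beta-1-\alpha}\big).$$

Both exponents in the bracket are smaller than $\beta$. So the right side is at most $\rho_j^\beta$ if $R_0$ is large enough.

The bound on $S$, with (16), (23) and Lemma A.1(ii), shows that

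$$\int_{-\rho}^\rho G_n\lesssim\rho^\beta\ \text{ for all }\rho\ge1,\qquad G_n(s)\lesssim(1+|s|)^3\ \text{ for }|s|\le c_0N.\tag{25}$$

It also shows that $\bar w$ is Hölder continuous of order $1-H$ on compacta, uniformly in $n$.

*Step 4* (The limit). By Step 3, $G_n=\bar w+W_n-W_n(0)$ is locally bounded and equicontinuous. Along a subsequence it converges locally uniformly to some $G\ge0$ satisfying (9). For $\zeta\in C_c^\infty$, (13) and summation by parts give

$$\langle u_n,\zeta\rangle=-\langle x_n,\nabla\zeta\rangle+\langle G_n,\nabla\Gamma\zeta\rangle.$$

By (25) and Lemma A.1(i), the range $|s|>R$ contributes $O(R^{\beta-\alpha})$ to the last term. So the right side converges to that of (10).

The increasing functions $u_n$ thus converge as distributions, and hence at continuity points, to an increasing $u$ satisfying (10). Each point of increase of $u$ is a limit of points of increase of $u_n$, so $G$ vanishes there. Therefore $(u,G)$ is a solution, and $G-W$ has the stated Hölder continuity. By Theorem 1 the whole sequence converges.

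*Step 5* (The pinned problem). Fix $\vartheta$. Let $v$ equal $u_n\wedge\vartheta$ for $s<0$, $\vartheta$ at $s=0$, and $u_n\vee\vartheta$ for $s>0$. By Step 4 and (19), $p=v-u_n$ has bounded support and bounded variation, uniformly in $n$. It is thus a combination of indicators of bounded intervals, with a bounded sum of absolute coefficients. By (13), (14) and Lemma A.1(iii),

$$\|u_n^\vartheta-u_n\|_*^2\le\tilde\Lambda_n(\vartheta)\le\|p\|_*^2+2\langle G_n,\nabla p\rangle=O(1).$$

We draw two conclusions from Lemma A.1(iii). First, the increment of $G_n^\vartheta-G_n$ over an interval $I$ is $\langle1_{I\cap J},\Gamma_J^{-1}(u_n-u_n^\vartheta)\rangle=O(|I|^{1-H})$.

Second, the averages of $u_n^\vartheta-u_n$ over unit intervals are uniformly bounded. By (19), therefore, $u_n^\vartheta(-R)<\vartheta<u_n^\vartheta(R)$ for some fixed $R$. So $G_n^\vartheta$ takes both of the values $0$ and $\lambda_n(\vartheta)$ within a bounded distance of the origin.

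It follows that $\lambda_n(\vartheta)$ is bounded, that $G_n^\vartheta$ is locally equicontinuous, and that $|G_n^\vartheta-G_n|\lesssim(1+|s|)^\gamma$. Step 4 can now be repeated. It shows that the pinned solution exists and that $(u_n^\vartheta,G_n^\vartheta,\lambda_n(\vartheta))$ converges to it.

Finally, each $\lambda_n$ is monotone, so the sequence is bounded on compacta. All limit points of $u_n(0)$ lie in $[u(0-),u(0)]$. For $\vartheta$ in this interval $(u,G,0)$ is a pinned solution, so $\lambda(\vartheta)=0$ by Theorem 1. Dominated convergence in (14) gives $\tilde\Lambda_n(\vartheta)\to\Lambda(\vartheta)$ for every $\vartheta$. By convexity, the convergence is locally uniform. □

## APPENDIX C: BOUNDS ON THE PROCESS PART

LEMMA C.1. *Under Assumptions* A1–A3, *the processes $X_n$ and $W_n-W_n(0)$ are tight in $C(\mathbb R)$, and $X(s)=o(s^2)$ almost surely. Moreover, (16) and (17) hold for suitable $V_n$, with $K=O_P(1)$.*

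PROOF. In the rescaled units, (8) says that $\|\langle e,p\rangle\|_{L^q}\le C_q\langle p,\Gamma p\rangle^{1/2}$ for $p$ supported in $J$. If a linear functional $\ell$ on $\mathcal H$ is represented by $g$, then $\ell(W_n)=\langle g,LW_n\rangle=\langle e,\bar\nabla g\rangle$. Hence

$$\|\ell(W_n)\|_{L^q}\le C_q\|\ell\|.\tag{26}$$

By Lemma A.1, the increments of $X_n$ and $W_n$ over a distance $h$ are $O(h^H)$ and $O(h^{1-H})$ in every $L^q$. Kolmogorov's criterion gives tightness, and also

$$E\max_{|s|\le R}|X_n(s)|\lesssim R^H,\qquad E\max_{|s|\le R}|W_n(s)-W_n(0)|\lesssim R^{1-H}.$$

Summation over dyadic $R$ proves (16) and the claim about $X$.

Let $\mathcal H_0$ consist of the functions in $\mathcal H$ that vanish at the points $\delta\lfloor j/\delta\rfloor$, $j\in\mathbb Z$. Let $V_n$ be the projection of $W_n$ on the orthogonal complement of $\mathcal H_0$. This complement has dimension $O(N)$, so (26), applied to an orthonormal basis, gives $E\,\mathcal E(V_n)\lesssim N$.

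Every function in $\mathcal H_0$ has a zero within distance $\min(1,\Delta(s))$ of $s$. By Lemma A.1(ii), the functional $W_n\mapsto(W_n-V_n)(s)$ therefore has norm $O(\min(1,\Delta(s))^{1-H})$. Applying (26) at the $n-1$ points of $J'$, we obtain

$$\max_{s\in J'}\frac{|W_n(s)-V_n(s)|}{\min(1,\Delta(s))^{1-H}}=O_P(n^{1/q}).$$

Since $N$ grows like a positive power of $n$, we have $n^{1/q}\le N^\eta$ for large $q$. This proves (17). □

## REFERENCES

[1] ABRY, P. and VEITCH, D. (1998). Wavelet analysis of long-range-dependent traffic. *IEEE Trans. Inform. Theory* **44** 2–15.

[2] ANEVSKI, D. and HÖSSJER, O. (2006). A general asymptotic scheme for inference under order restrictions. *Ann. Statist.* **34** 1874–1930.

[3] ARCONES, M. A. (1995). On the law of the iterated logarithm for Gaussian processes. *J. Theoret. Probab.* **8** 877–903.

[4] AVELLANEDA, M. and LIN, F.-H. (1987). Compactness methods in the theory of homogenization. *Comm. Pure Appl. Math.* **40** 803–847.

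[5] BAGCHI, P., BANERJEE, M. and STOEV, S. A. (2016). Inference for monotone functions under short- and long-range dependence: Confidence intervals and new universal limits. *J. Amer. Statist. Assoc.* **111** 1634–1647.

[6] BANERJEE, M. (2007). Likelihood based inference for monotone response models. *Ann. Statist.* **35** 931–956.

[7] BANERJEE, M. and WELLNER, J. A. (2001). Likelihood ratio tests for monotone functions. *Ann. Statist.* **29** 1699–1731.

[8] BORELL, C. (1975). The Brunn–Minkowski inequality in Gauss space. *Invent. Math.* **30** 207–216.

[9] BRUNK, H. D. (1970). Estimation of isotonic regression. In *Nonparametric Techniques in Statistical Inference* (M. L. Puri, ed.) 177–197. Cambridge Univ. Press, London.

[10] DAVYDOV, YU. A. (1970). The invariance principle for stationary processes. *Theory Probab. Appl.* **15** 487–498.

[11] DAVYDOV, YU. A., LIFSHITS, M. A. and SMORODINA, N. V. (1998). *Local Properties of Distributions of Stochastic Functionals*. Amer. Math. Soc., Providence, RI.

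[12] DEDECKER, J., MERLEVÈDE, F. and PELIGRAD, M. (2011). Invariance principles for linear processes with application to isotonic regression. *Bernoulli* **17** 88–113.

[13] DI CASTRO, A., KUUSI, T. and PALATUCCI, G. (2016). Local behavior of fractional $p$-minimizers. *Ann. Inst. H. Poincaré Anal. Non Linéaire* **33** 1279–1299.

[14] GROENEBOOM, P., JONGBLOED, G. and WELLNER, J. A. (2001). A canonical process for estimation of convex functions: The "invelope" of integrated Brownian motion $+t^4$. *Ann. Statist.* **29** 1620–1652.

[15] GROENEBOOM, P., JONGBLOED, G. and WELLNER, J. A. (2001). Estimation of a convex function: Characterizations and asymptotic theory. *Ann. Statist.* **29** 1653–1698.

[16] PRAKASA RAO, B. L. S. (1969). Estimation of a unimodal density. *Sankhyā Ser. A* **31** 23–36.

[17] SILVESTRE, L. (2007). Regularity of the obstacle problem for a fractional power of the Laplace operator. *Comm. Pure Appl. Math.* **60** 67–112.

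[18] TAQQU, M. S. (1979). Convergence of integrated processes of arbitrary Hermite rank. *Z. Wahrsch. Verw. Gebiete* **50** 53–83.

[19] ZHAO, O. and WOODROOFE, M. (2012). Estimating a monotone trend. *Statist. Sinica* **22** 359–378.
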